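# Unsupervised Segmentation of Switching Time Series: How Slow Must the Switching Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A switching time series is produced by $K$ unknown sources that take turns, each staying active for at least $D$ steps. We ask how large $D$ must be for the data to be allocated to their sources efficiently, given one unlabeled record with unknown switching times. The sources are arbitrary Markov dynamics observed through a finite alphabet. We assume bounded mixing times and a constant separation between their stationary output laws. The alphabet size and the mean time between activations of each source are polynomial in $K$.

The answer depends on whether the switching reacts to the data. If it does not, then $D=O(\log^2K)$ suffices for a polynomial-time algorithm, whatever the switching sequence. After training, the algorithm allocates on-line and errs only during a settling period at the start and after each switch. If the switching does react to the data, the same is possible in time $K^{O(1+\log K/\log D)}$ for $D\ge\log^5K$. For $D<K^{1/10}-1$ we prove a lower bound with the same order of exponent for algorithms that learn the sources from statistical queries on windows of length up to $K^{1/4}$. It holds even when feedback can delay a switch by only one step.

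## 1 Introduction

Unsupervised learning of a switching time series is circular: the source models must be trained on separated data, and separating the data requires the models. Kehagias and Petridis [14] call this the *data allocation problem*. Like Pawelzik, Kohlmorgen and Müller [19], they attack it with competing predictors.

The theorems of [14] concern two sources that switch independently at known block boundaries, and they assume that specialization reinforces itself. For many sources the argument is heuristic. The authors stress that switching must be slow, but do not quantify this.

We ask how slow it must be when the sources are many, the switching times are unknown, and computation is limited. Under the assumptions in the abstract, we obtain the following.

1. For *open-loop* switching, which ignores the data but is otherwise arbitrary, a polylogarithmic dwell time permits allocation in polynomial time (Theorem 1). If the sources forget their initial state exactly in a bounded number of steps, $O(\log K)$ suffices, and this order is optimal.
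2. For *feedback* switching, dwell time $K^\delta$ permits allocation in polynomial time for every fixed $\delta>0$ (Theorem 2).
3. For feedback switching with dwell time $K^{o(1)}$, learning the sources from statistical queries on windows of length up to $K^{1/4}$ has superpolynomial cost (Theorem 3).

The closest model in the literature is that of Kozdoba and Mannor [16]. They allow arbitrary slow switching and show that a maximum likelihood hidden Markov model reproduces the second moments of the data. The closest efficient algorithms we know take trajectories already cut into single-source pieces. Chen and Poor [5] treat linear systems. Kausik, Tan and Tewari [12] treat Markov chains, under a different separation condition, with pieces about $K^{3/2}$ mixing times long. Logarithmic thresholds are attained or approached for Gaussian mixtures by implicit moment methods [7, 17]. These rely on independent samples with exact moment structure, which windows straddling a switch do not provide.

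Our two main ideas are an identity that cancels the straddling windows without locating them (Lemma 2), and a feedback rule that erases all low-order evidence of the sources (Section 6). The supporting steps adapt known techniques:

- Lemma 3 grows a set of tests in the manner of [1, 11, 18], with a determinant argument as in [2]. Solving a convex problem at prediction time to control error growth is an idea of Liu and Moitra [18].
- The passage from a predictor to source models uses a standard entropy bound, as in [20].
- Theorem 2 uses list decoding from higher moments [3, 9, 15], applied to batches as in [4, 8].
- The last step of Theorem 3 follows lower bounds for planted constraint problems [10].

Section 2 states the problem and Section 3 explains the ideas informally. Section 4 gives the algorithms, and Section 5 proves their guarantees. Section 6 gives the lower bound, and Section 7 concludes.

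## 2 The Data Allocation Problem

The series has a state $x_t$ in a standard Borel space. We observe $y_t\in[n]=\{1,\dots,n\}$, a fixed function of $x_t$. The sources are unknown Markov kernels $T_1,\dots,T_K$, with $K\ge2$. Given the past and the active source $z_t$,
$$x_t\sim T_{z_t}(x_{t-1},\cdot).$$
For a noisy nonlinear autoregression, $x_t$ is the vector of recent values and $y_t$ is the grid cell containing it.

Switching is *open-loop* if $(z_t)$ is a fixed sequence. A random sequence independent of the source noise reduces to this case by conditioning. Under *feedback* switching, $z_t$ may depend on the whole past and on private randomness. A *dwell* is a maximal interval on which $z_t$ is constant, and $s$ is a *switching time* if $z_s\ne z_{s-1}$.

The first $N$ observations are used for training. We write TV for total variation distance and assume the following.

**H1 (mixing).** Each $T_k$ has an invariant law $\mu_k$ with $\sup_x\mathrm{TV}(T_k^g(x,\cdot),\mu_k)\le N^{-4}$.

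**H2 (separation).** The laws $P_k$ of the observation under $\mu_k$ satisfy $\mathrm{TV}(P_k,P_l)\ge\Delta$ for $k\ne l$.

**H3 (slow switching).** Every dwell has length at least $D$.

**H4 (recurrence).** Each source begins at least $\beta N$ dwells in $[1,N]$.

If all mixing times are at most $\tau$, then H1 holds with $g=O(\tau\log N)$. H4 implies $K\le1/\beta$, which we assume throughout. The algorithms know $n,g,\Delta,\beta$, but not $K$. Put
$$\varepsilon=\Delta/100,\qquad B_0=\lceil3\varepsilon^{-2}\log N\rceil,\qquad D_0=gB_0 .$$

At each time $t\in[N+2D_0,2N]$ the algorithm outputs a label using $y_1,\dots,y_t$. Each label carries a *model*, which is a distribution on $[n]$. The algorithm **succeeds** if its labels can be matched injectively to sources so that:

- each model is within $\Delta/5$ of the law $P_k$ of its source;
- the label is that of $z_t$ whenever the current dwell has lasted at least $2D_0$ steps.

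Thus at most $2D_0$ of these labels per dwell are wrong. The *failure probability* is the probability that H4 holds and the algorithm does not succeed. Running times count arithmetic operations and square roots. The letters $C,C_1$ denote sufficiently large absolute constants.

## 3 Finding Pure Data

This section is informal.

### 3.1 Open-Loop Switching

Consider a statistic that compares the present with the near future. Move its future samples one step later and subtract the old value. The expected difference is zero unless a switch is about to happen.

Just before a switch, however, the same source has been active for nearly $D$ steps. Multiplying the difference by any function of the recent past therefore selects, in expectation, only single-source windows. The differences telescope across each switch and leave a positive weight. This gives us averages over pure data although we cannot point to any pure window.

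### 3.2 Feedback Switching

Feedback can defeat this cancellation. With many sources, the low-order correlations that reveal them can be of size about $K^{-1/2}$. Deciding whether to prolong a dwell by one step changes the law of one observation by a constant. That is enough to cancel all informative correlations up to an order proportional to $\log K/\log D$.

Feedback cannot affect the first $D$ observations of a dwell. The remedy is to treat windows starting at switching times as clean, treat all other windows as corrupted, and use moments of higher order.

## 4 Data Allocation Algorithms

A *cover* is a list of at most $N$ distributions that contains, for each $k$, one within $\varepsilon$ of $P_k$. It may contain spurious entries. Training produces a cover, which is then used on-line. We write $\mathbf e_j$ for coordinate vectors.

### 4.1 Allocation from a Cover

Let $\mathcal A$ consist of the sets $\{b:Q(b)>Q'(b)\}$ for $Q,Q'$ in the cover. At time $t$, form the empirical law of $y_t,y_{t-g},\dots,y_{t-(B_0-1)g}$. Let $\hat P_t$ be the member of the cover whose largest discrepancy from this law on $\mathcal A$ is smallest. This is the minimum distance estimate [6].

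**ALLOCATION ALGORITHM.** Start with no labels. For $t=N+2D_0,\dots,2N$:

1. If $\mathrm{TV}(\hat P_t,\hat P_{t-D_0})\le10\varepsilon$, and $\hat P_t$ is farther than $30\varepsilon$ from every existing model, create a label with model $\hat P_t$.
2. Output the label, if there is one, whose model is nearest to $\hat P_t$.

### 4.2 A Cover for Open-Loop Switching

Set
$$d=2g,\quad \alpha=\frac{2\beta\Delta^2}{n},\quad L=\Big\lceil\frac{8\log(1/\alpha)}{\varepsilon^2}\Big\rceil,\quad \varepsilon_0=\frac{\alpha\varepsilon}{8},\quad \eta=\frac{\varepsilon_0}{3L},\quad \lambda=\Big(\frac{\varepsilon_0}{nL}\Big)^{C_1}.$$

**The switch statistic.** For $f:[n]^{2L}\to[-1,1]$, define
$$f_t=f(y_{t-(2L+1)d},\dots,y_{t-3d},y_{t-2d}),\qquad \omega(t,u)=\langle\mathbf e_{y_{t-d}}-\mathbf e_{y_u},\ \mathbf e_{y_t}-\mathbf e_{y_{u+d}}\rangle,$$
$$S(f)=\frac1N\sum_{t=(2L+2)d}^{N-2d-1}f_t\,\big[\omega(t,t+d+1)-\omega(t,t+d)\big].\tag{1}$$

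**Probes.** A *probe* is a function $\phi:[n]^s\to[-1,1]$ with $0\le s\le L$. For $s<L$, its extension by a letter $b$ is
$$(\phi b)(a_1\dots a_{s+1})=\phi(a_1\dots a_s)\,\mathbf 1(a_{s+1}=b).$$
Let $\phi\otimes\psi$ be the product of two probes evaluated on disjoint coordinates of $[n]^{2L}$.

The *estimated Gram matrix* of a list of probes is formed as follows. Take the symmetric matrix with entries $S(\phi\otimes\psi)/S(1)$, round each entry to a nearest multiple of $\lambda^2$ in $[-1,1]$, and add $(\lambda/2)I$.

**The predictor.** Take probes $\phi_1,\dots,\phi_r$ of length less than $L$, where $\phi_1=1$ has length zero. Let $\hat G$ be the estimated Gram matrix of these probes and all their extensions. Factor it as $\hat G=\hat X^\top\hat X$, with $\hat X=[V,V_1,\dots,V_n]$ square. The block $V$ corresponds to the $\phi_j$, and $V_b$ to the $\phi_jb$.

We define $q(\cdot\mid a)$ for words $a=a_1\dots a_t$, $t<L$, by induction on $t$. Write $q_s=q(a_s\mid a_1\dots a_{s-1})$. Fix $c_0=\mathbf e_1$, and let $\hat c_1,\dots,\hat c_t\in\mathbb R^r$ minimize the Euclidean norm of
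$$R_a(c)=\Big(c_s,\ \lambda^{-1/2}\big(Vc_s-q_s^{-1}V_{a_s}c_{s-1}\big)\Big)_{s=1}^t.\tag{2}$$
Put $\hat c_0=\mathbf e_1$, $J(a)=\|R_a(\hat c)\|$ and $u(a)=R_a(\hat c)/J(a)$, with $u(a)=0$ if $J(a)=0$.

Normalize the positive parts of the scores $\langle V\mathbf e_1,V_b\hat c_t\rangle$, $b\in[n]$, using the uniform law if they all vanish. Mix the result with weight $\eta$ of the uniform law. This is $q(\cdot\mid a)$. Let $Q$ be the law of words generated by $q$.

**Candidates.** For $1\le s\le t<L$, let $f$ be any coordinate of the $s$-th block of $u$, regarded as a function on $[n]^t$. The *candidates* are the probes
$$f^s(a_1\dots a_s)=E_Q[f\mid a_1\dots a_s],\qquad f^{s,b}(a_1\dots a_{s-1})=f^s(a_1\dots a_{s-1}b).$$
Let $\hat G'$ be the estimated Gram matrix of $\phi,\phi_1,\dots,\phi_r$. The *novelty* of a candidate $\phi$ is
$$\min_c\ \|c\|^2+\lambda^{-1}(1,-c)^\top\hat G'(1,-c).$$

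**OPEN-LOOP COVER ALGORITHM.**

1. Start with the single probe $\phi_1=1$.
2. Construct the predictor and the candidates. If some candidate has novelty greater than 3, append one such candidate to the probes and repeat this step.
3. Draw $\lceil8\alpha^{-1}\log N\rceil$ words of length $L$ from $Q$. Output $q(\cdot\mid a)$ for all their proper prefixes $a$.

Each probe stores the predictor that defined it. Whenever a probe is evaluated in (1), its conditional expectation is replaced by one fresh sample from that predictor. The algorithm aborts if a quantity is undefined or if $r$ exceeds the bound $r_0$ in Lemma 3.

### 4.3 A Cover for Feedback Switching

Fix an even integer $m\ge2$, and set
$$\varrho=\varepsilon\beta^{2/m}/6,\qquad\kappa=\varrho^2/8,\qquad B=\lceil24m/\kappa^2\rceil .$$
For $1\le t\le N-Bg+1$, let $X_t=B^{-1}\sum_{j=1}^B\mathbf e_{y_{t-1+jg}}$.

For an order-$m$ tensor $\Theta$, put $\delta_\Theta(s,t)=\langle\Theta,(X_s-X_t)^{\otimes m}\rangle$. Call $\Theta$ *admissible* if its entries lie in $[-1,1]$ and, for all $s,t,u$,
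$$0\le\delta_\Theta(s,t)\le2^{m-1}\big(\delta_\Theta(s,u)+\delta_\Theta(u,t)\big).\tag{3}$$
These constraints are linear in $\Theta$.

**FEEDBACK COVER ALGORITHM.**

1. Let $\mathcal E$ be the set of all ordered pairs $(s,t)$.
2. Maximize $\sum_{\mathcal E}\delta_\Theta(s,t)$ over admissible $\Theta$. If the maximum exceeds $2\varrho^mN^2$, record the maximizer, delete from $\mathcal E$ all pairs with $\delta_\Theta>\varrho^m$, and repeat this step.
3. For each $u$, output the mean of $X_t$ over
$$\mathcal B_u=\{t:\delta_\Theta(u,t)\le(\varrho/2)^m\text{ for every recorded }\Theta\}.$$

## 5 Convergence Results

### 5.1 The Allocation Stage

**Lemma 1.** *Assume H1–H3, $D\ge2D_0$ and $K,B_0\le N$. Given a cover fixed by time $N$, the Allocation Algorithm succeeds with probability at least $1-3/N$, under either kind of switching.*

*Proof.* Call $t\ge N+D_0$ *settled* if $z$ is constant on $(t-D_0,t]$. Fix $t$ and $k$. Starting at time $t-D_0$, let a second process follow the series while source $k$ is active and continue independently with $T_k$ afterwards. This process is a Markov chain with kernel $T_k$, because each $z_s$ is chosen before $x_s$ is drawn. It agrees with the series if $t$ is settled and $z_t=k$.

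By H1, its $B_0$ sampled observations are within $B_0N^{-4}$ in TV of independent draws from $P_k$. Apply Hoeffding's inequality and a union bound over $t$, $k$ and $\mathcal A$. Except with probability
$$N^2\big(2N^2e^{-2B_0\varepsilon^2}+B_0N^{-4}\big)\le3/N,$$
the empirical law at every settled time is within $\varepsilon$ of $P_{z_t}$ on $\mathcal A$.

At a settled time, the cover member nearest to $P_{z_t}$ then has discrepancy at most $2\varepsilon$, and so does $\hat P_t$. Their TV distance is attained on $\mathcal A$, so it is at most $4\varepsilon$. Hence $\mathrm{TV}(\hat P_t,P_{z_t})\le5\varepsilon$.

By H3, at least one of $t$ and $t-D_0$ is settled. Every model created is therefore within $15\varepsilon$ of a source. Two such distributions are within $30\varepsilon$ if they belong to the same source, and at least $70\varepsilon$ apart otherwise. So each source receives at most one label.

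If the current dwell has lasted $2D_0$ steps, both times are settled with the same source. After step 1 this source has a label, and step 2 selects it. ∎

### 5.2 Many Sources, Open-Loop Switching

**Theorem 1.** *Assume open-loop switching, H1–H4, and*
$$N\ge\Big(\frac{ng}{\beta\Delta}\Big)^C,\qquad D\ge Cg\Delta^{-2}\log N .$$
*Then the algorithms of Sections 4.2 and 4.1 run in time polynomial in $N$ and have failure probability $O(1/N)$.*

Apart from H3 and H4, the order and lengths of the dwells are arbitrary. The laws $P_k$ need not be linearly independent, and $K$ may be much larger than $n$.

#### 5.2.1 The Switch Identity

Define
$$\theta_k=\frac1N\sum_s\|P_k-P_{z_s}\|_2^2,$$
where $s$ ranges over switching times $s\le N-2d$ with $z_{s-1}=k$.

**Lemma 2.** *Under the hypotheses of Theorem 1, $\theta_k\ge\alpha$ and $\sum_k\theta_k\le1$. Put $\ell=(2L+5)d$. For every fixed $f:[n]^{2L}\to[-1,1]$ and $\zeta>0$,*
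$$\Pr\Big(\Big|S(f)-\sum_k\theta_kP_k^{\otimes2L}(f)\Big|>\zeta+\frac{CL}N\Big)\le2\ell\exp\Big(-\frac{\zeta^2N}{128\ell^2}\Big).$$

*Proof.* The sum defining $\theta_k$ has at least $\beta N-2\ge\beta N/2$ terms, each at least $4\Delta^2/n$. Over all $k$ there are at most $N/D$ terms, each at most 2. This gives the first two claims. The hypotheses also give $D\ge(2L+4)d$.

Let $p_s=P_{z_s}$ if $z_{s-g+1}=\dots=z_s$, and otherwise let $p_s$ be the law of $y_s$. Any $d$ consecutive steps contain $g$ consecutive steps of one source. Hence the law of $y_s$, given the past up to $s-d$, is within $2N^{-4}$ of $p_s$.

The observations in each product $f_t\,\omega(t,u)$ in (1) are at least $d$ apart. Given the past up to $t-(2L+2)d$, the mean of the $t$-th summand is therefore within $O(LN^{-4})$ of
$$\Psi(t,t+d+1)-\Psi(t,t+d),\tag{4}$$
where
$$\Psi(t,u)=(p_{t-(2L+1)d}\otimes\dots\otimes p_{t-2d})(f)\ \langle p_{t-d}-p_u,\ p_t-p_{u+d}\rangle .$$

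If $[t+1,t+2d+1]$ contains no switching time, then $p_u=P_{z_t}$ for $t+d\le u\le t+2d+1$. So (4) vanishes, whatever happened before $t$.

Otherwise $t\in I_s=[s-2d-1,s-1]$ for a unique switching time $s$, say from $k$ to $l$. Since $D\ge(2L+4)d$, all of $p_{t-(2L+1)d},\dots,p_t$ equal $P_k$. Thus for $t\in I_s$,
$$\Psi(t,u)=\Psi_k(u):=P_k^{\otimes2L}(f)\,\langle P_k-p_u,\ P_k-p_{u+d}\rangle .$$
The sum of (4) over $I_s$ telescopes to
$$\Psi_k(s+d)-\Psi_k(s-d-1)=P_k^{\otimes2L}(f)\,\|P_k-P_l\|_2^2 .$$
The transient laws after the switch have cancelled. At most one interval $I_s$ is cut by the limits in (1), and its partial sum has absolute value at most 2.

Finally, subtract the conditional means from the summands and group the times modulo $\ell$. Each group is a martingale difference sequence with at most $N$ terms, each bounded by 8. Azuma's inequality with deviation $\zeta N/\ell$ for each group completes the proof. ∎

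#### 5.2.2 Learning the Pure Mixture

Let $\nu_k=\theta_k/\sum_l\theta_l$, so that $\nu_k\ge\alpha$. For a word $a$, define
$$\bar P(a)=\sum_k\nu_k\prod_sP_k(a_s).$$
Put $v=(\sqrt{\nu_k})_k$, $A(b)=\operatorname{diag}(P_k(b))$, $A(a)=\prod_sA(a_s)$ and $w(a)=A(a)v$. For a probe, put $w(\phi)=\sum_a\phi(a)w(a)$.

Then $\|w(\phi)\|\le1$, $w(\phi b)=A(b)w(\phi)$ and $\bar P(a)=\langle v,w(a)\rangle$. Moreover,
$$\langle w(\phi),w(\psi)\rangle=\sum_k\nu_kP_k^{\otimes2L}(\phi\otimes\psi),\tag{5}$$
$$\sum_{a\in[n]^s}\|A(a)\|\le K,\qquad\sum_b|\langle v,A(b)h\rangle|\le\|h\|\quad(h\in\mathbb R^K).\tag{6}$$

**Lemma 3.** *Suppose that each estimated Gram matrix $\hat G$ used by the algorithm satisfies $G\preceq\hat G\preceq G+\lambda I$, where $G$ is the Gram matrix of the corresponding vectors $w(\phi)$. Then step 2 stops with $r\le r_0=O(\beta^{-1}\log(1/(\beta\lambda)))$. At that point, $\mathrm{TV}(\bar P,Q)\le\varepsilon_0$ on words of length $L$.*

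*Proof.* Let $W=[w(\phi_1),\dots,w(\phi_r)]$, $\Sigma=WW^\top+\lambda I$ and $Z=W^\top\Sigma^{-1}$. Define
$$\|h\|_*^2=h^\top\Sigma^{-1}h=\min_c\big(\|c\|^2+\lambda^{-1}\|h-Wc\|^2\big).$$
The minimum is attained at $c=Zh$.

*Step 1: termination.* The novelty of $\phi$ lies between $\|w(\phi)\|_*^2$ and $2\|w(\phi)\|_*^2+1$. An appended probe therefore has $\|w(\phi)\|_*>1$, and it more than doubles $\det\Sigma$. Hence $2^{r-1}\le(1+r/\lambda)^K$, which gives $r\le r_0$. On termination, every candidate satisfies
$$\|w(\phi)\|_*\le2.\tag{7}$$

*Step 2: the mean residual is small.* Let $X=[W,A(1)W,\dots,A(n)W]$, so that $G=X^\top X$. Operator monotonicity of the square root gives $\|\hat G^{1/2}-G^{1/2}\|\le\sqrt\lambda$. By polar decomposition there is a contraction $\Omega$ with $\|\hat X-\Omega X\|\le\sqrt\lambda$. Define
$$F=\lambda^{-1/2}(VZ-\Omega),\qquad F_b=\lambda^{-1/2}(V_bZ-\Omega A(b)).$$
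We have $V_bZ-\Omega A(b)=(V_b-\Omega A(b)W)Z-\Omega A(b)(I-WZ)$, and similarly for $F$. Therefore
$$\|Zh\|\le\|h\|_*,\qquad\|Fh\|\le2\|h\|_*,\qquad\|F_bh\|\le2\|h\|_* .\tag{8}$$

For a word $a$ of length $t\ge1$, let $h_s=w(a_1\dots a_s)/Q(a_1\dots a_s)$. Then $h_s=q_s^{-1}A(a_s)h_{s-1}$. Put $c_s^*=Zh_s$ for $s\ge1$.

The vector $R_a(\hat c)$ is the point of least norm in an affine space containing $R_a(c^*)$. Hence $J(a)=\langle u(a),R_a(c^*)\rangle$. Writing the blocks of $u$ as $(u_s,u_s')$, this becomes
$$J(a)=\sum_{s=1}^t\big(\langle u_s,Zh_s\rangle+\langle u_s',Fh_s\rangle\big)-\sum_{s=2}^tq_s^{-1}\langle u_s',F_{a_s}h_{s-1}\rangle-q_1^{-1}\chi(a),$$
where $\chi(a)=\lambda^{-1/2}\langle u_1',V_{a_1}\mathbf e_1-\Omega A(a_1)v\rangle$ satisfies $|\chi|\le1$.

For any coordinate $f$ of $(u_s,u_s')$, the factors of $Q$ cancel to give
$$E_Q[f\,h_s]=w(f^s),\qquad E_Q[q_s^{-1}\mathbf 1(a_s=b)\,f\,h_{s-1}]=w(f^{s,b}).$$
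The vectors $u_s$ and $u_s'$ have $r$ and $(n+1)r$ coordinates, and $E_Qq_1^{-1}=n$. By (7) and (8),
$$E_QJ\le L\big(2r+4r(n+1)^2\big)+n\le\Gamma:=6Lr_0(n+1)^2 .\tag{9}$$

*Step 3: a small residual gives an accurate prediction.* Put $H=3L\Gamma/\varepsilon_0$, and call $a$ *good* if $J(a)\le H$. Since $G\preceq\hat G$, for a good word the defects
$$\gamma_s=W\hat c_s-q_s^{-1}A(a_s)W\hat c_{s-1}$$
have norm at most $H\sqrt\lambda$. Telescoping gives
$$Q(a)W\hat c_t-w(a)=\sum_{s=1}^tQ(a_1\dots a_s)\,A(a_{s+1}\dots a_t)\,\gamma_s .$$
By (6), the norms of these vectors sum to at most $LKH\sqrt\lambda$ over good words of length $t$. This uses only the uniform bound on $\gamma_s$, so its dependence on the whole word is harmless.

Each score differs from $\langle v,A(b)W\hat c_t\rangle$ by at most $\lambda\|\hat c_t\|\le\lambda H$. Using (6) again,
$$\sum_{a\text{ good}}\sum_b\big|\bar P(ab)-Q(a)\langle V\mathbf e_1,V_b\hat c_t\rangle\big|\le(LK+n)H\sqrt\lambda\le\eta .$$
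The last inequality holds for large $C_1$, because $H$ depends only logarithmically on $1/\lambda$.

Taking positive parts does not increase this error. For nonnegative vectors $p,p'$ with normalizations $\bar p,\bar p'$, we have $\|p\|_1\mathrm{TV}(\bar p,\bar p')\le\|p-p'\|_1$. Including the uniform component of $q$, we obtain
$$\sum_{a\text{ good}}\bar P(a)\,\mathrm{TV}\big(\bar P(\cdot\mid a),q(\cdot\mid a)\big)\le2\eta .$$

Couple $\bar P$ and $Q$ optimally, letter by letter. The probability that both produce the prefix $a$ is at most $\min(\bar P(a),Q(a))$. Use $\bar P(a)$ for good words, and use (9) with Markov's inequality for the others. The probability of disagreement is at most $L(2\eta+\Gamma/H)=\varepsilon_0$. ∎

#### 5.2.3 Proof of Theorem 1

The algorithm requests at most $q_0$ Gram entries, where $q_0$ and $1/\lambda$ are polynomial in $n/(\beta\Delta)$. Each requested function is determined by the earlier rounded answers. All requests therefore lie in a fixed family of at most $q_0(3/\lambda^2)^{q_0}$ functions.

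Apply Lemma 2 with $\zeta=\alpha\lambda^2/100$ to this family and to $f=1$. The logarithm of the family's size is polynomial, so the union bound is at most $1/N$ for large $C$.

Given the data and the earlier answers, sampling the probes adds independent, centered, bounded errors to the summands of (1). By Hoeffding's inequality their effect is at most $\zeta$ in every request, except with probability $1/N$.

Since $\sum_k\theta_k\ge\alpha$, every rounded entry is then within $2\lambda^2$ of (5). The matrices have order at most $(n+1)r_0\le1/(4\lambda)$, so the hypothesis of Lemma 3 holds.

It remains to check step 3. Fix $k$. Since $P_k^{\otimes L}\le\bar P/\alpha$, the relative entropy of $P_k^{\otimes L}$ with respect to $\bar P$ is at most $\log(1/\alpha)$. The chain rule and Pinsker's inequality give
$$\frac1L\sum_{t<L}E_{a\sim P_k^{\otimes t}}\mathrm{TV}\big(P_k,\bar P(\cdot\mid a)\big)\le\sqrt{\frac{\log(1/\alpha)}{2L}}\le\frac\varepsilon4 .$$
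By Lemma 3, for each $t$ the mean of $\mathrm{TV}(\bar P(\cdot\mid a),q(\cdot\mid a))$ under $\bar P$ is at most $2\varepsilon_0$. Under $P_k^{\otimes t}$ it is thus at most $2\varepsilon_0/\alpha=\varepsilon/4$.

By Markov's inequality, a word drawn from $P_k^{\otimes L}$ has, with probability at least $1/2$, a proper prefix $a$ with $\mathrm{TV}(P_k,q(\cdot\mid a))\le\varepsilon$. Under $Q$ this probability is at least $\alpha/2-\varepsilon_0\ge\alpha/4$.

So step 3 misses some source with probability at most $K/N^2$. Its list has at most $N$ entries, and Lemma 1 applies. All computations consist of polynomially many averages, factorizations and least squares problems of polynomial size. ∎

### 5.3 Many Sources, Feedback Switching

**Theorem 2.** *Let $m\ge2$ be even. Assume H1–H4 under arbitrary feedback switching, with*
$$N\ge\Big(\frac n{\beta\Delta}\Big)^{Cm},\qquad D\ge Cg\big(m\Delta^{-4}\beta^{-8/m}+\Delta^{-2}\log N\big).$$
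*Then the algorithms of Sections 4.3 and 4.1 run in time polynomial in $N$ and have failure probability $O(1/N)$.*

*Proof.* The hypotheses give $D\ge Bg$. Let $M=\lceil\beta N/2\rceil$, and let $I_k$ consist of the first $M$ times at which source $k$ begins a dwell. Under H4, $X_t$ is defined for all $t\in I_k$.

*Step 1: the clean batches.* Once a dwell begins, H3 forces its source to generate the whole batch. By H1, the conditional law of the batch is within $BN^{-4}$ of $P_k^{\otimes B}$. Successive couplings identify the batches in $I_k$ with independent ones, for all $k$, except with probability $KMBN^{-4}\le1/N$. If the dwells run out, we complete the sequence with independent batches.

Let $X,X'$ be the empirical laws of two independent batches from $P_k$. Write $X-X'=B^{-1}\sum_jU_j$, where the $U_j$ are independent and centered, with $\|U_j\|_1\le2$. In the expansion of $E(X-X')^{\otimes m}$, a term vanishes if some index occurs exactly once. At most $\binom B{m/2}(m/2)^m\le(eBm/2)^{m/2}$ terms remain. In entrywise $\ell_1$ norm,
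$$\|E(X-X')^{\otimes m}\|_1\le(2em/B)^{m/2}\le\kappa^m/2 .$$

Changing one batch changes each entry of $M^{-2}\sum_{s,t\in I_k}(X_s-X_t)^{\otimes m}$ by at most $4/M$. By McDiarmid's inequality, an entry deviates from its mean by more than $\kappa^m/(2n^m)$ with probability at most $2\exp(-M(\kappa/n)^{2m}/32)$.

Write $\bar X_I$ for the mean over $I$, and apply Hoeffding's inequality to $\bar X_{I_k}$. For large $C$, except with probability $O(1/N)$, all $k$ satisfy
$$\Big\|M^{-2}\sum_{s,t\in I_k}(X_s-X_t)^{\otimes m}\Big\|_1\le\kappa^m,\qquad\|\bar X_{I_k}-P_k\|_1\le\kappa.\tag{10}$$
The rest of the proof is deterministic.

*Step 2: the clean batches stay together.* We always have $\delta_\Theta\le2^m$. In a round that records a tensor, the surviving pairs contribute at most $\varrho^mN^2$ to the objective. So more than $(\varrho/2)^mN^2$ pairs are deleted, and at most $(2/\varrho)^m$ tensors are recorded.

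By (10), each $\delta_\Theta$ has mean at most $\kappa^m$ on $I_k^2$, and it is nonnegative. The fraction of pairs in $I_k^2$ on which some recorded $\delta_\Theta$ exceeds $(\varrho/2)^m$ is thus at most $(4\kappa/\varrho^2)^m\le1/2$. Hence for some $u\in I_k$, the set $I'=\mathcal B_u\cap I_k$ has at least $M/2\ge\beta N/4$ elements.

*Step 3: the mean over $\mathcal B_u$ is accurate.* By (3), no pair in $\mathcal B_u^2$ was deleted. For every $f\in\{\pm1\}^n$, the tensor $f^{\otimes m}$ is admissible. Jensen's inequality and the stopping rule give
$$\langle f,\bar X_{\mathcal B_u}-\bar X_{I'}\rangle^m\le\frac{2\varrho^mN^2}{|\mathcal B_u||I'|}\le\frac{32\varrho^m}{\beta^2}\le\varepsilon^m .$$
Similarly, (10) gives $\langle f,\bar X_{I'}-\bar X_{I_k}\rangle^m\le2\kappa^m$. Maximizing over $f$ yields
$$\|\bar X_{\mathcal B_u}-P_k\|_1\le\varepsilon+3\kappa\le2\varepsilon .$$
So the output is a cover, and Lemma 1 applies. The algorithm solves at most $N^2+1$ linear programs, each with $n^m\le N$ variables, $O(N^3)$ constraints and rational data of polynomial size. ∎

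## 6 A Hard Switching Rule

We now show that the cost in Theorem 2 reflects a real obstacle. A *window query* is a $[-1,1]$-valued function of consecutive observations. An answer with tolerance $\zeta$ is any number within $\zeta$ of its long-run average. This is the statistical query model [13], applied to a time series. The Open-Loop Cover Algorithm reads the data only through such window averages.

**Theorem 3.** *Let $K$ be sufficiently large, $2\le D\le K^{1/10}-1$, and*
$$m=\Big\lfloor\frac{\log K}{10\log(D+1)}\Big\rfloor .$$
*There is a family of switching series, indexed by $\sigma\in\{\pm1\}^K$, with sources $0,\dots,K$ and $n=2K^2$, having the following properties.*

1. *H1–H3 hold with $g=2$ and $\Delta=1/6$. For $N\ge K^4$, H4 holds with $\beta=K^{-2}$, with probability $1-o(1)$.*
2. *Feedback decides only whether a dwell of a source $l\ge1$ lasts $D$ or $D+1$ steps.*
3. *Suppose an algorithm makes at most $K^{m/40}$ queries, on windows of length at most $K^{1/4}$ and with tolerance $K^{-m/40}$, and outputs at most $e^{\sqrt K}$ models. For uniform $\sigma$ and suitable valid answers, the probability that any model is within $1/10$ of any of $P_1,\dots,P_K$ is $o(1)$.*

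*Proof.* **The sources.** Fix a sign matrix $\xi\in\{\pm1\}^{K\times K}$ whose rows differ pairwise in at least $K/3$ places, and such that
$$Z_J:=\frac1K\sum_l\prod_{i\in J}\xi_{li}\quad\text{satisfies}\quad|Z_J|\le K^{-1/3}\quad\text{for }1\le|J|\le m .$$
A random matrix has both properties with high probability, by Hoeffding's inequality and a union bound.

Let $x_t=y_t=(i_t,b_t,i_{t+1})$. The inputs $i_t$ are independent and uniform on $[K]$, and $b_t\in\{\pm1\}$. Source $l\ge1$ draws $b_t$ with mean $\frac12\sigma_{i_t}\xi_{li_t}$, and source 0 draws it uniformly.

Two steps of any source give its stationary law exactly, and the separation is at least $1/6$. Note that $i_t$ is observed before $z_t$ is chosen.

We construct the rule for $\sigma=(1,\dots,1)$. The series for other $\sigma$ is obtained by replacing $b_t$ with $\sigma_{i_t}b_t$.

**The episodes.** Put $T=D\lceil(\log_2K)^2\rceil$. Time is divided into independent episodes. Each consists of $D$ steps of source 0 followed by positions $1,\dots,T$.

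In each episode, choose $l\in[K]$ uniformly, and choose $j\in[T]$ with probability $\rho_j\propto2^{j/D}$. Source $l$ is active on $W_j=[\max(1,j-D),j-1]$. At position $j$ it is active with probability
$$\tfrac12(1+\xi_{li_j}c_{j,l}),$$
where $c_{j,l}\in[-1,1]$ is a function of the observed past, defined below. Source 0 is active everywhere else.

This *ideal* process can violate H3 when $j\le D$. In that case the *actual* process uses source 0 for the whole episode. This happens with probability at most $2DK^{-\log_2K}$. On the permitted windows, the two processes therefore differ by at most $K^{-m}$ in TV.

Episodes have length at most $K^{1/5}$, so a Chernoff bound gives H4. This proves properties 1 and 2 for the actual process. We now analyze the ideal one.

**The feedback.** Put $u_t=\frac12b_t\xi_{li_t}$, and let $E_l$ denote the average over $l$. Given the inputs, the density of $(b_1,\dots,b_T)$ relative to the uniform law is
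$$\Lambda=\Lambda^0+\frac14\sum_j\rho_jb_j\,E_l\Big[c_{j,l}\prod_{t\in W_j}(1+u_t)\Big],\tag{11}$$
where
$$\Lambda^0=\sum_j\rho_jE_l\Big[(1+\tfrac12u_j)\prod_{t\in W_j}(1+u_t)\Big].$$

For a set $S$ of positions, let $b^S=\prod_{t\in S}b_t$. Let $\operatorname{odd}(S)$ be the set of input values that occur an odd number of times in $S$. Expanding gives
$$\Lambda^0=\sum_Sa_S\,2^{-|S|}Z_{\operatorname{odd}(S)}\,b^S,$$
with constants $a_S\ge0$. If $\max S=t$, then $a_S=0$ unless $S\subseteq W_t\cup\{t\}$. Only the terms $t\le j\le t+D$ contribute to $a_S$, so $a_S\le2(D+1)\rho_t$.

Collect the unwanted terms ending at $t$:
$$G_t=\sum_{\substack{\max S=t,\ |S|\le m\\ \operatorname{odd}(S)\ne\emptyset}}a_S\,2^{-|S|}Z_{\operatorname{odd}(S)}\,b^{S\setminus\{t\}} .$$
At most $(D+1)^{m-1}$ of them are nonzero, so $|G_t|\le\rho_t(D+1)^mK^{-1/3}$. Define
$$R_{t,l}=\sum_{\substack{I\subseteq W_t\\|I|\le2m}}\ \prod_{s\in I}\frac{-u_s}{1+u_s},\qquad c_{t,l}=-\frac{4G_tR_{t,l}}{\rho_t}.$$
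Since $|u_s|=1/2$, we have $|R_{t,l}|\le(D+1)^{2m}$. Hence $|c_{t,l}|\le4(D+1)^{3m}K^{-1/3}\le1$. Also, $c_{t,l}$ uses only outputs before $t$ and inputs up to $t$. So the rule is legitimate.

Expanding $1=\prod_{s\in W_t}\big((1+u_s)-u_s\big)$ gives
$$R_{t,l}\prod_{s\in W_t}(1+u_s)=1-\sum_{\substack{I\subseteq W_t\\|I|>2m}}\ \prod_{s\in I}(-u_s)\prod_{s\in W_t\setminus I}(1+u_s).$$
Every monomial in the last sum has degree greater than $2m$ in $b$. After multiplication by $b_tG_t$, which has degree at most $m$, it still has degree greater than $m$.

Thus, up to degree $m$, the correction in (11) is exactly $-\sum_tb_tG_t$. We conclude that
$$E[b^S\mid\text{inputs}]=0\quad\text{whenever }|S|\le m\text{ and }\operatorname{odd}(S)\ne\emptyset.\tag{12}$$
Given the inputs, different episodes are independent, and their first $D$ outputs are independent fair signs. So (12) holds for any set $S$ of times.

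**The queries.** Fix a query and the position of its window relative to the episodes. Let $\mathbf i$ be the sequence of inputs in the window, of length $w\le K^{1/4}+1$. Expanding the query in the outputs, its conditional mean under $\sigma$ has the form
$$H_{\mathbf i}(\sigma)=\sum_S\varphi_S(\mathbf i)\,E[b^S\mid\mathbf i]\prod_{i\in\operatorname{odd}(S)}\sigma_i,\qquad|H_{\mathbf i}|\le1 .$$

Let $\mathbf i'$ be an independent copy of $\mathbf i$. Suppose that at most $m/4$ entries of $(\mathbf i,\mathbf i')$ repeat an earlier entry. Then $|\operatorname{odd}(S)|\ge|S|-m/2$ for every $S$. By (12), each nonconstant monomial of $H_{\mathbf i}$ involves more than $m/2$ signs. The two sequences share at most $m/4$ values, so $H_{\mathbf i}$ and $H_{\mathbf i'}$ are uncorrelated for uniform $\sigma$.

In all other cases their covariance is at most 1. A union bound over the positions of the repeats gives
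$$\operatorname{Var}_\sigma\big(E_{\mathbf i}H_{\mathbf i}(\sigma)\big)\le(4w^2/K)^{m/4}\le K^{-m/10}.$$
The long-run average is the mean over window positions, so it obeys the same bound.

Answer each query by its ideal long-run average, averaged over $\sigma$. These answers do not depend on $\sigma$. By Chebyshev's inequality at half the tolerance, each is invalid for the actual process with probability at most $4K^{-m/20}$. With probability $1-4K^{-m/40}$ all are valid, and the output equals a list that is independent of $\sigma$.

Finally, fix a model. Any two sign vectors whose source laws are within $1/10$ of it differ in at most $2K/5$ places. Each row $(\sigma_i\xi_{li})_i$ is uniform, so $P_l$ is within $1/10$ of the model with probability at most $e^{-K/50}$. A union bound over the sources and the list proves property 3. ∎

**Corollary.** *Suppose H1–H4 hold, the mixing times and $1/\Delta$ are bounded, and $n,1/\beta\le K^{O(1)}$. Choose $N$ as in Theorems 1 and 2, and let $K$ be large.*

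1. *Under open-loop switching, dwell time $O(\log^2K)$ suffices for allocation in time $K^{O(1)}$. If $g=O(1)$, dwell time $O(\log K)$ suffices, and this order is necessary in general.*
2. *Under feedback switching with $D\ge\log^5K$, allocation is possible in time $K^{O(1+\log K/\log D)}$.*
3. *Under feedback switching with $2\le D\le K^{1/10}-1$, learning the sources from queries on windows of length at most $K^{1/4}$ requires, in the worst case, a number of queries or an inverse tolerance of $K^{\Omega(\log K/\log D)}$.*

*Proof.* Sufficiency in part 1 is Theorem 1 with $N=K^{O(1)}$. For necessity, use the sources of Theorem 3 and choose one uniformly and independently for each block of $D$ steps. The likelihood ratio of a block against source 0 is at most $(3/2)^D$. Even with known sources and boundaries, its source is therefore identified with probability at most $(3/2)^D/K$.

For part 2, choose an even $m=O(1+\log K/\log D)$ with $\beta^{-8/m}\le D^{1/4}$. Then $N=K^{O(m)}$, and $g$ and $\log N$ are $O(\log^2K)$. The dwell condition of Theorem 2 follows. Part 3 is Theorem 3. ∎

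## 7 Conclusions

For separated, mixing and recurrent sources on a finite alphabet, unknown switching times are not a computational obstacle under open-loop switching. Polynomial-time allocation is then possible at a dwell time within a logarithmic factor of what is needed, in the worst case, when the sources are known.

Dependence of the switching times on the data is an obstacle. In the example of Section 6 with $D=C\log K$, let a fair coin choose between dwell lengths $D$ and $D+1$. The sources are then learnable from polynomially many window averages. If the choice depends on the recent past, the cost of such learning becomes superpolynomial.

These results have three limitations. They concern the algorithms of Section 4 and do not establish convergence of the competitive schemes of [14]. The polynomial exponents are large, and a grid on a high-dimensional state needs a large alphabet. Finally, the lower bound covers window queries only, whereas the algorithm of Theorem 2 works with individual samples. Whether the same hardness holds for all efficient algorithms, under a standard complexity assumption, remains open.
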